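# An elementary algorithm for reliable solutions of conic linear systems, with optimal dimension-free oracle complexity in Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $Ax=b$, $x\in C_X$, where the data $d=(A,b)$ has finite Renegar condition number $\mathcal C(d)$ and the range space is Euclidean. The cone $C_X$ is regular, with width $\tau$ and coefficient of linearity $\beta$. It is accessed through an oracle that minimizes linear functions over a section of the cone. The elementary algorithm of Epelman and Freund finds an exact and reliable solution of a feasible system with $O(\beta^{-2}\mathcal C(d)^2\ln(2\mathcal C(d)/(\beta\tau)))$ oracle calls and as many products with $A$ and $A^t$.

We give a deterministic elementary algorithm in the same exact-arithmetic model, with preprocessing of the same order. When the norm on $x$ is Euclidean, it uses
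$$O\Big(\frac{\mathcal C(d)^2}{\beta^2}\ln\frac2\tau\Big)\ \text{oracle calls}\quad\text{and}\quad O\Big(\mathcal C(d)\Big[\ln\mathcal C(d)+\ln^{3/2}\frac2{\beta\tau}\Big]\Big)\ \text{products},$$
and the reliability bounds for its solution do not involve $\beta$. For a norm within a factor $\kappa$ of the Euclidean norm, $O(\beta^{-2}\mathcal C(d)^2\ln(2\kappa/\tau))$ calls and products suffice. Infeasible systems take $O(\beta^{-2}\mathcal C(d)^2)$ calls.

We prove matching lower bounds on the number of calls, valid for randomized algorithms with unlimited computation. They hold in sufficiently high dimension, for $\beta$ and $\tau$ below an absolute constant and $\kappa$ at most of order $\mathcal C(d)$, with $\kappa=1$ in the infeasible case.

## 1. Introduction

This paper concerns the conic linear system and its strong alternative,
$$(\mathrm{FP}_d)\quad Ax=b,\ \ x\in C_X,\qquad\qquad(\mathrm{SA}_d)\quad A^ts\in C_X^*,\ \ b^ts<0.$$
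Here $A$ maps an $n$-dimensional normed space $X$ to an $m$-dimensional Euclidean space $Y$. The cone $C_X$ is regular (closed, convex, pointed, with nonempty interior), and $C_X^*$ is its dual. We write $X_d$ and $A_d$ for the two solution sets. A point of $A_d$ certifies that $X_d$ is empty.

Epelman and Freund [9] resolved this pair with a generalization of von Neumann's algorithm [6]. Their method is *elementary*: an iteration consists of vector operations, products with $A$ and $A^t$, and one call to a linear minimization oracle for a section of the cone. The only other work is a logarithmic number of projections onto a fixed subspace.

Their main result [9, Theorem 25] is expressed through the condition number $\mathcal C(d)$ and two constants $\beta,\tau\in(0,1]$ of the cone, all defined below. A feasible system is solved in
$$O\Big(\frac{\mathcal C(d)^2}{\beta^2}\ln\frac{2\,\mathcal C(d)}{\beta\tau}\Big)\tag{1}$$
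iterations. The solution $\hat x$ is *reliable*, meaning that it is neither very large nor very close to $\partial C_X$. An infeasible system takes $O(\beta^{-2}\mathcal C(d)^2)$ iterations.

We ask whether the logarithm in (1) is needed, and whether every oracle call must be accompanied by a product. For a feasible system in Euclidean norms, the answers are as follows, with $\mathcal C=\mathcal C(d)$.

| | [9, Theorem 25] | Theorem 9 below |
|---|---|---|
| order of oracle calls | $\beta^{-2}\mathcal C^2\ln\frac{2\mathcal C}{\beta\tau}$ | $\beta^{-2}\mathcal C^2\ln\frac2\tau$ |
| order of products | $\beta^{-2}\mathcal C^2\ln\frac{2\mathcal C}{\beta\tau}$ | $\mathcal C\ln\mathcal C+\mathcal C\ln^{3/2}\frac2{\beta\tau}$ |
| bound on $\Vert\hat x\Vert$ | $22\,\mathcal C/(\beta\tau)-1$ | $32\,\mathcal C$ |
| bound on $\max\{1,\Vert\hat x\Vert\}/\operatorname{dist}(\hat x,\partial C_X)$ | $22\,\mathcal C/(\beta\tau)$ | $32\,\mathcal C/\tau$ |

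Theorem 10 removes $\mathcal C(d)$ from the logarithm in (1) for every norm on $X$. The logarithm becomes $\ln(2\kappa/\tau)$, where $\kappa$ measures how far the norm is from Euclidean. Theorem 12 shows that every factor in these oracle bounds is necessary, in high dimension, for small $\beta,\tau$ and for $\kappa$ up to order $\mathcal C(d)$.

The idea is to start from a central point of the cone and add corrections, each of which reduces the residual by a constant factor. The corrections shrink geometrically, but the room around the starting point does not. Late corrections therefore need only be *near* the cone. We compute them by a procedure in which accuracy in the equations is paid for mainly with products, and accuracy of cone membership with oracle calls. After the first few corrections, the oracle costs are essentially a geometric series.

Earlier improvements on (1) use stronger operations or depend on the dimension. Smoothed methods such as [23] are nearly linear in the condition number, but they take proximal steps, which the oracle does not supply. Rescaling methods [3, 5, 21] and cutting-plane methods [12, 20] are logarithmic in the condition number. They maintain a changing metric, and their iteration bounds grow with the dimension. Beck and Teboulle [2] proved linear convergence of the conditional gradient method for such systems, again with quadratic dependence on the conditioning.

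Several of our ingredients are known:

- Making many oracle calls per product is the idea of conditional gradient sliding, due to Lan and Zhou [15].
- Keeping a free copy of the variable beside a constrained one appears in [24], and conditional gradient steps inside a primal-dual method appear in [13].
- Our primal-dual iteration is an inexact form of the predictor-corrector scheme of [16, 8].
- Repeated correction by means of an interior ball is used in [17].

Sliding, used directly for each correction, would spend order $\beta^{-2}\mathcal C^2$ calls and $\mathcal C/\beta$ products on every one of them. What is new here is the schedule of growing tolerances, the resulting bounds, and their optimality. Quadratic lower bounds for related oracle problems are classical [19, 14, 4], but they do not give the joint dependence on $\beta$, $\tau$ and $\kappa$.

Section 2 contains the assumptions. Section 3 analyzes three procedures on a truncated cone. Section 4 builds algorithms that use a guess of the condition number, and Section 5 removes the guess and proves the main theorems. Section 6 gives the lower bounds, and Section 7 contains some discussion.

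We close this section by recalling Renegar's condition number [22]. Let $\|d\|=\max\{\|A\|,\|b\|\}$, where $\|A\|$ is the operator norm. The distance to ill-posedness $\rho(d)$ is the infimum of $\|d-d'\|$ over all $d'$ whose feasibility status differs from that of $d$. Then $\mathcal C(d)=\|d\|/\rho(d)\ge1$. We assume throughout that $\rho(d)>0$.

## 2. Preliminaries, Assumptions, and Further Notation

We write $|\cdot|$ for Euclidean norms and the associated operator norm, $\|\cdot\|$ for the norm of $X$, and $B(x,r)$ for a ball of $X$.

The *coefficient of linearity* $\beta$ is the largest number for which some $\bar f$ with $\|\bar f\|_*=1$ satisfies $\bar f^tx\ge\beta\|x\|$ on $C_X$. The *width* $\tau$ is the largest number for which some $f$ with $\|f\|=1$ satisfies $B(f,\tau)\subset C_X$.

**Assumption 1.** The cone $C_X$ is regular, and $\beta,\tau,\bar f,f$ are given. An oracle returns, for any $c$, a minimizer of $c^tx$ over $\{x\in C_X:\bar f^tx=1\}$. The norm of $Y$ is Euclidean. A number $\kappa\ge1$ is given with $|x|\le\|x\|\le\kappa|x|$ on $X$.

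Apart from $\kappa$, this is the setting of [9]. The inequality $|x|\le\|x\|$ is a normalization. For the orthant with an $\ell_p$ norm, and for the semidefinite cone with a Schatten norm, the values of $\beta,\tau$ in [9, Section 2] give $\kappa\le1/(\beta\tau)$. Bound (1) is stated in [9] without $\kappa$. However, the proof of [9, Proposition 19] measures an adjoint image in the primal norm rather than the dual norm, so it too relies on a comparison with the Euclidean norm.

We homogenize the system. For $z=(\theta,x)\in\mathbb R\times X$, put $\|z\|=|\theta|+\|x\|$ and $Mz=Ax-\theta b$. Define
$$C=\mathbb R_+\times C_X,\qquad u=(1,f),\qquad\bar u=(1,\bar f),\qquad K=\{z\in C:\bar u^tz\le1\}.$$
The set $K$ is the convex hull of $0$, $(1,0)$ and the section of $C_X$. One oracle call therefore optimizes a linear function over $K$, or over its face $\{\bar u^tz=1\}$. Moreover, $K$ contains $\{z\in C:\|z\|\le1\}$, and
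$$|p|\le\|p\|\le1/\beta,\qquad|Mp|\le\|d\|/\beta\qquad(p\in K).\tag{2}$$
A *product* is a multiplication by $M$ or $M^t$. A *projection* is an application of the orthogonal projector $P$ onto $\ker M$.

**Proposition 1.** *(a) If $(\mathrm{FP}_d)$ is feasible, then $\rho(d)$ is the largest $r$ such that every $g$ with $|g|\le r$ equals $Mz$ for some $z\in C$ with $\|z\|\le1$.*

*(b) If $(\mathrm{FP}_d)$ is infeasible, then $\rho(d)=\min\{|Mz|:z\in C,\ \|z\|=1\}$. For every $c$ with $|c|\le\rho(d)$ there is $y$ with $|y|\le1$ and $M^ty-c\in C^*$.*

**Proof:** Part (a) is Theorem 3.5 of Renegar [22]; see also [9, Proposition 21].

For (b), if $x$ solves $(\mathrm{FP}_{d'})$, then $|M(1,x)|\le\|d-d'\|\,\|(1,x)\|$. So $\rho(d)$ is at least the minimum.

Conversely, take $z=(\theta,x)\in C$ with $\|z\|=1$. Let $e=Mz$, and choose $a$ with $\|a\|_*=1$ and $a^tx=\|x\|$. The data $A'=A-ea^t$, $b'=b+e$ is at distance $|e|$ from $d$, and $A'x=\theta b'$. If $\theta>0$, this data is feasible. If $\theta=0$, then $(A'+\eta b'a^t,b')$ has the solution $x/\eta$ for every $\eta>0$. Hence $\rho(d)\le|e|$.

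Finally, $\max_{|y|\le1}(y^tMz-c^tz)\ge0$ for all $z\in C$ with $\|z\|\le1$. The minimax theorem gives the last claim. ∎

As in [9], we form and factor $MM^t$ beforehand, in $O(m^2n+m^3)$ operations. A projection then costs two products and $O(m^2)$ operations.

Within the same cost, we reduce $MM^t$ to an orthogonally similar tridiagonal matrix $T$. With $S=\operatorname{diag}(1,-1,1,\dots)$ we have $T\preceq T+STS=2\operatorname{diag}(T)$. Thus $D=(2\max_iT_{ii})^{1/2}$ satisfies $|M|\le D\le\sqrt2\,|M|$. Dividing $d$ by $D$ changes none of $X_d$, $A_d$, $\mathcal C(d)$. Since $\|d\|\le|M|\le\sqrt2\,\kappa\|d\|$, we may assume in Sections 3–5 that
$$|M|\le1,\qquad\frac1{2\kappa}\le\|d\|\le1,\qquad\rho(d)\le1.\tag{3}$$

## 3. Elementary Procedures for a Conic Linear System in Compact Form

### 3.1. Algorithms VN and AP

The first procedure is von Neumann's algorithm with equal weights. It seeks $p\in K$ with $Mp$ close to $g$.

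**Algorithm VN**

- *Data:* $(g,\varepsilon)$. Set $h^0=0$.
- *Iteration $k\ge1$:*
  - **Step 1** Let $p^k$ maximize $(h^{k-1})^tMp$ over $K$. If $(h^{k-1})^t(g-Mp^k)>0$, report failure.
  - **Step 2** Set $h^k=h^{k-1}+g-Mp^k$. If $|h^k|\le k\varepsilon$, return the average of $p^1,\dots,p^k$.

**Lemma 2** (cf. [6]). *VN stops within $\lceil(|g|+\|d\|/\beta)^2/\varepsilon^2\rceil$ iterations. Any returned point $p$ lies in $K$ and satisfies $|Mp-g|\le\varepsilon$. If $g\in MK$, then VN does not fail.*

**Proof:** In the absence of failure, (2) gives $|h^k|^2\le|h^{k-1}|^2+(|g|+\|d\|/\beta)^2$. The residual of the average is $h^k/k$. A failure exhibits a hyperplane strictly separating $g$ from $MK$. ∎

The second procedure approximately projects a point $q$ onto $K$ and uses no products. It is the conditional gradient method with an additional step toward the origin.

**Algorithm AP**

- *Data:* $(q,\Delta)$. Set $p=0$.
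- **Step 1** Let $p'$ maximize $(q-p)^tp'$ over $K$. If $(q-p)^t(p'-p)\le\Delta$, return $p$.
- **Step 2** Replace $p$ by the point of $[p,p']$ nearest to $q$. Then replace $p$ by the point of $[0,p]$ nearest to $q$. Go to Step 1.

**Lemma 3** (cf. [11]). *AP makes at most $2+16/(\beta^2\Delta)$ oracle calls. It returns $p\in K$ with $(q-p)^tp\ge0$ and $(q-p)^t(p'-p)\le\Delta$ for all $p'\in K$.*

**Proof:** The two inequalities follow from the second line search and from the stopping rule.

By (2), the diameter of $K$ is at most $R=2/\beta$. After $k$ updates, let $h_k$ be the excess of $\frac12|p-q|^2$ over its minimum on $K$, and let $G_k$ be the quantity tested in Step 1. Then $G_k\ge h_k$, and
$$0\le h_{k+1}\le h_k-\lambda G_k+\lambda^2R^2/2\qquad(0\le\lambda\le1).$$
Taking $\lambda=2/(k+2)$ gives $h_1\le R^2/2$ and, by induction, $h_k\le2R^2/(k+2)$ for $k\ge1$. In particular, $h_k\le\Delta$ after $\lceil2R^2/\Delta\rceil$ updates.

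For $k\ge1$ we have $h_k\le h_1$, so $\lambda=1$ gives $G_k\le R^2$. We may therefore take $\lambda=G_k/R^2$, which shows that each further update lowers $h_k$ by more than $\Delta^2/(2R^2)$. In total there are at most $1+4R^2/\Delta$ updates. ∎

### 3.2. Algorithm PD

The third procedure keeps a free variable $z$ and a variable $p\in K$. It has a multiplier $y$ for the equation $Mz=g$ and a multiplier $w$ for $z=p$. A small step size $\gamma$ for $w$ enforces $z=p$ more loosely and makes the calls to AP cheaper.

**Algorithm PD**

- *Data:* $(g,c,\gamma,\varepsilon,N)$ with $0<\gamma\le\frac12$. Set $v^0=w^0=0$ and $y^0=0$.
- *Iteration $k=1,\dots,N$:*
  - **Step 1** $z^k=v^{k-1}+c-M^ty^{k-1}-w^{k-1}$.
  - **Step 2** $p^k=\mathrm{AP}(z^k+w^{k-1}/\gamma,\ \varepsilon/\gamma)$.
  - **Step 3** $y^k=y^{k-1}+\frac12(Mz^k-g)$ and $w^k=w^{k-1}+\gamma(z^k-p^k)$.
  - **Step 4** $v^k=v^{k-1}+c-M^ty^k-w^k$.
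- *Output:* the averages $\bar z,\bar p,\bar y,\bar w$ over $k=1,\dots,N$.

By Lemma 3, on any input PD makes at most
$$2N\ \text{products}\qquad\text{and}\qquad2N+\frac{16\gamma N}{\beta^2\varepsilon}\ \text{oracle calls}.\tag{4}$$
Since $w^k=\gamma(q-p^k)$, where $q$ is the point passed to AP, the same lemma gives
$$(w^k)^tp^k\ge0,\qquad(w^k)^t(p-p^k)\le\varepsilon\quad(p\in K).\tag{5}$$

**Proposition 4.** *Suppose $Mz^*=g$ and $M^ty^*+w^*=c$. Let*
$$E_k=|v^k-z^*|^2+2|y^k-y^*|^2+\gamma^{-1}|w^k-w^*|^2.$$
*Then $E_k\le E_{k-1}+2(w^k-w^*)^t(z^*-p^k)$.*

**Proof:** Put $\delta y=y^k-y^{k-1}$, $\delta w=w^k-w^{k-1}$, and
$$a=M^t(y^k-y^*)+w^k-w^*=v^{k-1}-v^k.$$
We use the identity $|e|^2-|e'|^2=2e^t(e-e')-|e-e'|^2$. From $k-1$ to $k$, the three terms of $E_k$ change by
$$-2a^t(v^k-z^*)-|a|^2,$$
$$2(y^k-y^*)^tM(z^k-z^*)-2|\delta y|^2,$$
$$2(w^k-w^*)^t(z^k-z^*)+2(w^k-w^*)^t(z^*-p^k)-\gamma^{-1}|\delta w|^2.$$
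Their sum equals $2(w^k-w^*)^t(z^*-p^k)$ plus
$$2a^t(z^k-v^k)-|a|^2-2|\delta y|^2-\gamma^{-1}|\delta w|^2.$$
This last expression is nonpositive. Indeed, $\gamma^{-1}\ge2$, and by (3),
$$2a^t(z^k-v^k)-|a|^2\le|z^k-v^k|^2=|M^t\delta y+\delta w|^2\le2|\delta y|^2+2|\delta w|^2.\qquad∎$$

We use PD in two ways, according to the status of the system.

**Lemma 5.** *Suppose $(\mathrm{FP}_d)$ is feasible, $|g|\le\rho(d)$ and $\mu\ge1$. The output of $\mathrm{PD}(g,0,\frac1{2\mu^2},\frac1{2N},N)$ satisfies $\bar p\in K$ and*
$$|M\bar z-g|\le\frac2N,\qquad|\bar z-\bar p|\le\frac{2\mu}N,\qquad|\bar z|\le1+\sqrt2+\frac2N.$$

**Proof:** Proposition 1(a) gives $z^*\in K$ with $Mz^*=g$ and $|z^*|\le1$. Take $y^*=0$ and $w^*=0$. By Proposition 4 and (5), $E_k\le1+k/N\le2$. Hence
$$|y^N|\le1,\qquad|w^N|\le1/\mu,\qquad|v^k|\le1+\sqrt2.$$
The claims now follow from the identities
$$M\bar z-g=\frac{2y^N}N,\qquad\bar z-\bar p=\frac{2\mu^2w^N}N,\qquad\bar z=\frac1N\sum_{k=1}^Nv^k+\frac{M^ty^N+w^N}N.\qquad∎$$

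By (4), this run makes at most $2N+16N^2/(\beta\mu)^2$ oracle calls. Thus increasing $\mu$ saves calls without weakening the bound on $|M\bar z-g|$.

**Lemma 6.** *Suppose $(\mathrm{FP}_d)$ is infeasible and $|c|\le\rho(d)$. The output of $\mathrm{PD}(0,c,\frac12,\varepsilon,N)$ satisfies*
$$|c-M^t\bar y-\bar w|\le\frac{\sqrt{10}}N,\qquad|\bar y|\le1+\sqrt5,\qquad\bar w^tp\le\varepsilon+\frac5N\quad(p\in K).$$

**Proof:** Take $z^*=0$, take $y^*$ from Proposition 1(b), and let $w^*=c-M^ty^*\in-C^*$. Then $|y^*|\le1$ and $|w^*|\le2$, so $E_0\le10$. Since $(w^*)^tp^k\le0$, Proposition 4 gives
$$E_k+2\sum_{i\le k}(w^i)^tp^i\le10.$$
By (5), the terms of the sum are nonnegative. Therefore $|v^N|\le\sqrt{10}$, $|y^k|\le1+\sqrt5$, and $\sum_k(w^k)^tp^k\le5$. The first claim follows from $v^N=N(c-M^t\bar y-\bar w)$. The other two follow by averaging, using (5) for the last. ∎

## 4. Elementary Algorithms for a Given Estimate of the Condition Number

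The algorithms of this section take an integer $\Gamma\ge1$, which is a guess of $1/\rho(d)$. Each verifies its output, so a guess that is too small cannot lead to a wrong answer.

### 4.1. Algorithm FR for a feasible system

Algorithm FR (Feasible Refinement) adds corrections to the interior point $u$. Define
$$\hat\tau=\tau/\kappa,\qquad\ell=\lceil\log_2(4\kappa^2/\tau)\rceil.$$
The first $\ell$ corrections lie in $C$, and the later ones may leave it.

**Algorithm FR**

- *Data:* $\Gamma$. If $Mu=0$, return $\hat x=f$. Otherwise set $u_0=u$, $a_0=0$, and
$$N=16\Gamma,\qquad J=\lceil\log_4(8\Gamma/\hat\tau)\rceil,\qquad t_j=4^{-j}\Gamma|Mu|.$$
- *Stage $j=0,\dots,J-1$:* Let $g_j=-Mu_j/t_j$.
  - **Step 1** (if $j<\ell$) When $\kappa=1$, let $p_j$ be the output $\bar p$ of $\mathrm{PD}(g_j,0,\frac12,\frac1{2N},N)$. When $\kappa>1$, let $p_j=\mathrm{VN}(g_j,\frac1{4\Gamma})$, and report failure if VN does. Set $z_j=p_j$.
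  - **Step 2** (if $j\ge\ell$) Put $\mu_j=2^{j-1}\hat\tau$. Let $(z_j,p_j)$ be the output $(\bar z,\bar p)$ of $\mathrm{PD}(g_j,0,\frac1{2\mu_j^2},\frac1{2N},N)$.
  - **Step 3** Set $u_{j+1}=u_j+t_jz_j$ and $a_{j+1}=a_j+t_jp_j$.
- *Termination:* Compute $\tilde u=(\theta,\tilde x)=Pu_J$. Test whether $|\tilde u-u-a_J|\le\hat\tau/2$. When $\kappa=1$, also test whether $|\tilde u|\le1.5+3.6\,t_0$. If the tests pass, return $\hat x=\tilde x/\theta$. Otherwise report failure.

Note that $\mu_j\ge2^{j-\ell+1}\kappa\ge1$ in Step 2.

**Lemma 7.** *(a) Any returned $\hat x$ lies in $X_d$. If $\Gamma\le2/\rho(d)$, then*
$$\|\hat x\|\le R,\qquad\operatorname{dist}(\hat x,\partial C_X)\ge\frac\tau R,\qquad\frac{\|\hat x\|}{\operatorname{dist}(\hat x,\partial C_X)}\le\frac R\tau\tag{6}$$
*holds with $R=14\,\mathcal C(d)/\beta$. When $\kappa=1$, it also holds with $R=32\,\mathcal C(d)$.*

*(b) If $(\mathrm{FP}_d)$ is feasible and $\Gamma\ge1/\rho(d)$, then FR returns a point.*

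*(c) If $\kappa=1$, then FR makes $O(\ell\,\Gamma^2/\beta^2)$ oracle calls and $O(\Gamma\ln(2\Gamma/\tau))$ products. For any $\kappa$, if $\Gamma\ge\beta/\|d\|$, then it makes $O(\ell\,\Gamma^2\|d\|^2/\beta^2)$ calls and products.*

**Proof:** The case $Mu=0$ is immediate, so assume $Mu\ne0$.

(a) We have $M\tilde u=0$ and $\tilde u=u+a_J+e$, where $a_J\in C$ and $|e|\le\hat\tau/2$. The $X$-component of $e$ has norm at most $\tau/2$. Hence $\theta\ge\frac12$ and $B(\tilde x,\tau/2)\subset C_X$. It follows that $\hat x\in X_d$, and that (6) holds for every $R\ge2\max\{\theta,\|\tilde x\|\}$.

If $\Gamma\le2/\rho(d)$, then $t_0\le2\Gamma\|d\|\le4\,\mathcal C(d)$. By (2),
$$\max\{\theta,\|\tilde x\|\}\le\frac32+\frac{4t_0}{3\beta}\le\frac{7\,\mathcal C(d)}\beta.$$
When $\kappa=1$, the second test bounds the same maximum by $16\,\mathcal C(d)$.

(b) We show by induction that $|Mu_j|\le t_j/\Gamma$. This holds for $j=0$. If it holds for $j$, then $|g_j|\le1/\Gamma\le\rho(d)$. Lemma 5, or Lemma 2 with Proposition 1(a), gives $|Mz_j-g_j|\le4/N=1/(4\Gamma)$. Since $Mu_{j+1}=t_j(Mz_j-g_j)$, the claim holds for $j+1$.

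By (3), $t_j\le2\Gamma4^{-j}$. Proposition 1(a) shows that $Mu_J$ has a preimage of Euclidean norm at most $t_J$. Since $u_J-\tilde u$ is the shortest preimage,
$$|u_J-\tilde u|\le t_J\le\hat\tau/4.$$
Lemma 5 bounds the total departure from the cone:
$$|u_J-u-a_J|\le\sum_{j\ge\ell}t_j\frac{2\mu_j}N\le\sum_{j\ge0}\frac{2^{-j}\hat\tau}8=\frac{\hat\tau}4.$$
So the first test passes. When $\kappa=1$, Lemma 5 also gives $|z_j|\le1+\sqrt2+4/N\le\frac83$ in every stage. Then $|\tilde u|\le|u_J|\le\sqrt2+\frac{32}9t_0$, and the second test passes.

(c) When $\kappa=1$, each stage $j<\ell$ makes $O(\Gamma^2/\beta^2)$ calls by (4). When $\kappa>1$, such a stage is reached only if all earlier runs of VN succeeded, so $|g_j|\le1/\Gamma\le\|d\|/\beta$. By Lemma 2 it makes $O(\Gamma^2\|d\|^2/\beta^2)$ calls.

If there are later stages, they make at most
$$2NJ+\sum_{j\ge\ell}\frac{16N^2}{\beta^2\mu_j^2}=O\Big(\Gamma J+\frac{\Gamma^2}{\beta^2\kappa^2}\Big)$$
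calls in total. In that case $J>\ell$, so $8\Gamma\kappa/\tau>4^\ell$, and hence $\Gamma>2\kappa^3/\tau$. Therefore $J=O(\ln2\Gamma)$ and $\Gamma J=O(\Gamma^{4/3})=O(\Gamma^2/\kappa^2)$. Since $1/\kappa\le2\|d\|$, the bounds on calls follow.

The number of products is always at most a constant times the number of calls. When $\kappa=1$ it is $O(NJ)$ by (4). ∎

### 4.2. Algorithm IR for an infeasible system

In this subsection $\kappa=1$. Algorithm IR (Infeasible Refinement) seeks $s$ with $M^ts-\bar u$ nearly in $C^*$. Its tolerances also grow from stage to stage.

**Algorithm IR**

- *Data:* $\Gamma$. Set $c_0=\bar u$, $s_0=0$, and
$$N=64\Gamma,\qquad J=\lceil\log_4(16/\beta)\rceil,\qquad t_j=2\Gamma4^{-j}.$$
- *Stage $j=0,\dots,J-1$:*
  - **Step 1** Let $(\bar y_j,\bar w_j)$ be the output of $\mathrm{PD}(0,c_j/t_j,\frac12,2^{j+1}/N,N)$.
  - **Step 2** Set $s_{j+1}=s_j+t_j\bar y_j$ and $c_{j+1}=c_j-t_j(M^t\bar y_j+\bar w_j)$.
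- *Termination:* Return $s=s_J$ if $|s|\le9\Gamma$ and $\min\{s^tMp:p\in C,\ \bar u^tp=1\}\ge\frac12$. Otherwise report failure.

**Lemma 8.** *Suppose $\kappa=1$.*

*(a) Any returned $s$ lies in $A_d$, and $|s|/\operatorname{dist}(s,\partial A_d)\le18\,\Gamma\|d\|/\beta$.*

*(b) If $(\mathrm{FP}_d)$ is infeasible and $\Gamma\ge1/\rho(d)$, then IR returns a point.*

*(c) IR makes $O(\Gamma^2/\beta^2)$ oracle calls and $O(\Gamma\ln(2/\beta))$ products.*

**Proof:** (a) Let $|s'-s|<\beta/(2\|d\|)$. By (2), $(s')^tMp>0$ for every nonzero $p\in C$. Taking $p=(1,0)$ and $p=(0,x)$ shows that $s'\in A_d$.

(b) We have $|c_0|=\sqrt2\le t_0/\Gamma$. If $|c_j|\le t_j/\Gamma$, then Lemma 6 applies and gives $|c_{j+1}|\le t_j\sqrt{10}/N\le t_{j+1}/\Gamma$. Thus $|c_J|\le\beta/8$, and $|s|\le\frac83(1+\sqrt5)\Gamma\le9\Gamma$.

Moreover, $M^ts=\bar u-c_J-\sum_jt_j\bar w_j$. For $p\in C$ with $\bar u^tp=1$, Lemma 6 and (2) give
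$$s^tMp\ge1-\frac18-\sum_{j\ge0}\frac{4^{-j}(2^{j+1}+5)}{32}=1-\frac18-\frac13>\frac12.$$

(c) By (4), stage $j$ makes $O(N)$ products and at most $2N+2^{2-j}N^2/\beta^2$ calls. Summing over $j$ gives the result. ∎

## 5. Algorithm RCLS for Resolving a General Conic Linear System

We first treat the Euclidean case. For equal guesses, FR may make about $\ell$ times as many calls as IR. To balance them, we let the guess of FR lag by a factor of about $\sqrt\ell$.

**Algorithm RCLS** (for $\kappa=1$)

- *Data:* $d$. Set $k_0=\lceil\log_4\ell\rceil$.
- *Round $k=0,1,2,\dots$:*
  - **Step 1** Run IR with $\Gamma=2^k$. If it returns $s$, stop.
  - **Step 2** If $k\ge k_0$, run FR with $\Gamma=2^{k-k_0}$. If it returns $\hat x$, stop.

**Theorem 9.** *Suppose $\rho(d)>0$ and Assumption 1 holds with $\kappa=1$.*

*If $(\mathrm{FP}_d)$ is feasible, then RCLS makes*
$$O\Big(\frac{\mathcal C(d)^2}{\beta^2}\ln\frac2\tau\Big)$$
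*oracle calls. It returns $\hat x\in X_d$ satisfying (6) with $R=\min\{32,\,14/\beta\}\,\mathcal C(d)$.*

*If $(\mathrm{FP}_d)$ is infeasible, then RCLS makes $O(\mathcal C(d)^2/\beta^2)$ oracle calls. It returns $s\in A_d$ with $|s|/\operatorname{dist}(s,\partial A_d)\le36\,\mathcal C(d)/\beta$.*

*In both cases, after the preprocessing of Section 2, it makes at most $\log_2\mathcal C(d)+3$ projections and*
$$O\Big(\mathcal C(d)\Big[\ln\mathcal C(d)+\ln^{3/2}\frac2{\beta\tau}\Big]\Big)$$
*products. All implied constants are absolute.*

**Proof:** Let $\Gamma^*$ be the least power of two that is at least $1/\rho(d)$. By (3), $1\le\Gamma^*\le2/\rho(d)\le4\,\mathcal C(d)$.

By parts (a) of Lemmas 7 and 8, only the algorithm that matches the status of the system can return a point. By parts (b), it does so with a guess of at most $\Gamma^*$. This proves the reliability bounds.

Since $\ell\le4^{k_0}\le4\ell$, parts (c) show that round $k$ makes $O(4^k/\beta^2)$ calls. The last round has $2^k\le\Gamma^*$ in the infeasible case, and $2^k\le2\sqrt\ell\,\Gamma^*$ in the feasible case. Summing over rounds gives the two bounds on calls.

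In either case, the guesses of FR are at most $\Gamma^*$ and those of IR are at most $2\sqrt\ell\,\Gamma^*$. The number of products is therefore
$$O\big(\Gamma^*\ln(2\Gamma^*/\tau)+\sqrt\ell\,\Gamma^*\ln(2/\beta)\big),$$
which is within the stated bound. Each run of FR makes at most one projection. ∎

For a general norm we replace IR by algorithm ICLS of [9]. That algorithm stops only with a point $s\in A_d$. By [9, Lemma 24], on an infeasible system it stops within $16\,\mathcal C(d)^2/\beta^2$ iterations, with $|s|/\operatorname{dist}(s,\partial A_d)\le2\,\mathcal C(d)/\beta$. Here an *iteration* consists of at most one oracle call, $O(1)$ products and $O(n+m)$ other operations.

**Theorem 10.** *Suppose $\rho(d)>0$ and Assumption 1 holds. There is a deterministic algorithm with the following properties, after the preprocessing of Section 2.*

*If $(\mathrm{FP}_d)$ is feasible, then in*
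$$O\Big(\frac{\mathcal C(d)^2}{\beta^2}\ln\frac{2\kappa}\tau\Big)$$
*iterations it returns $\hat x\in X_d$ satisfying (6) with $R=14\,\mathcal C(d)/\beta$.*

*If $(\mathrm{FP}_d)$ is infeasible, then in $O(\mathcal C(d)^2/\beta^2)$ iterations it returns $s\in A_d$ with $|s|/\operatorname{dist}(s,\partial A_d)\le2\,\mathcal C(d)/\beta$.*

*In both cases it makes $O(\ln(2\,\mathcal C(d)/\beta))$ projections.*

**Proof:** Fix a unit vector $y\in Y$ and compute $r=\max_{p\in K}y^tMp$. By (2), $r\le\|d\|/\beta$. In the feasible case, Proposition 1(a) gives $r\ge\rho(d)$.

If $r=0$, run ICLS alone. Otherwise run FR with $\Gamma$ ranging upward over the powers of two that are at least $\max\{1,1/r\}$, and alternate its iterations with those of ICLS.

In the feasible case every guess lies in $[\beta/\|d\|,\,2/\rho(d)]$. All the claims then follow from Lemma 7 by summing over guesses.

In the infeasible case only ICLS can stop, and it remains to count projections. Consider a run of FR that reaches its projection. If it called PD, it used at least $16\Gamma$ iterations, so $\Gamma=O(\mathcal C(d)^2/\beta^2)$. Otherwise all its stages were successful runs of VN, so $u_J\in C$ and $\|u_J\|\ge1$. Proposition 1(b) then gives
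$$\rho(d)\le|Mu_J|\le4^{-J}|Mu|\le\|d\|/(4\Gamma),$$
so $\Gamma\le\mathcal C(d)$. Hence only $O(\ln(2\,\mathcal C(d)/\beta))$ guesses lead to a projection. ∎

## 6. Lower Bounds on the Number of Oracle Calls

In this section an algorithm is given $d$, the norm, and $\beta,\tau,\bar f,f$. It may use randomness and unlimited computation, but it learns anything further about $C_X$ only from the oracle. An instance includes the oracle's rule for breaking ties.

We use spaces $X=\mathbb R^4\times Z_1\times\dots\times Z_L$, where the *blocks* $Z_i$ are Euclidean. For $x=(\xi,\zeta_1,\dots,\zeta_L)$ and $1\le\kappa\le\sqrt L$, let
$$\|x\|^2=|\xi|^2+\Big(\sum_i|\zeta_i|^\nu\Big)^{2/\nu},\qquad\text{where }L^{1/\nu-1/2}=\kappa.$$
Then $1\le\nu\le2$ and $|x|\le\|x\|\le\kappa|x|$.

Let $e_1,\dots,e_4$ be the basis of $\mathbb R^4$, and put $f=(e_1+e_2)/\sqrt2$. Our cones have two kinds of generators:

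- The *public* generators are the points of $B(f,\tau)$ and the two points $\beta f\pm\sqrt{1-\beta^2}\,e_4$.
- The *hidden* generators form a compact set of points $e_1+\zeta$, where each $\zeta$ lies in a single block and $|\zeta|\le1/(2\beta)$.

**Proposition 11.** *If $\beta,\tau\le10^{-3}$, every such cone is regular. Its coefficient of linearity is exactly $\beta$, attained by $\bar f=f$. Its width is exactly $\tau$, attained at $f$.*

**Proof:** The inequality $f^tx\ge\beta\|x\|$ holds on every generator, and hence on the cone. So the cone has a compact base. It contains $B(f,\tau)$, so it is regular.

Any functional of dual norm one has average value at most $\beta$ on the two unit vectors $\beta f\pm\sqrt{1-\beta^2}\,e_4$. This determines the coefficient of linearity.

The two functionals $\tau f\pm\sqrt{1-\tau^2}\,e_3$ have dual norm one and are nonnegative on all generators. If the cone contains $B(x,r)$, both are at least $r$ at $x$. Thus $r\le\tau f^tx\le\tau\|x\|$. ∎

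The oracle will always return a minimizing generator, scaled to lie in the section. When a public generator is optimal, it returns one chosen by a rule that depends only on the query.

**Theorem 12.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\beta,\tau\le10^{-3}$, $\Gamma\ge6$ and $1\le\kappa\le\Gamma$.*

*(a) Suppose an algorithm makes at most $c_0\beta^{-2}\Gamma^2\ln(\kappa/\tau)$ calls. Then there is a feasible instance with parameters $\beta,\tau,\kappa$ and $\mathcal C(d)\le30\Gamma$ on which it outputs a point of $X_d$ with probability at most $1/10$.*

*(b) Suppose an algorithm makes at most $c_0\beta^{-2}\Gamma^2$ calls. Then there is an infeasible instance with parameters $\beta,\tau$, Euclidean norms and $\mathcal C(d)\le30\Gamma$ on which it outputs a point of $A_d$ with probability at most $1/10$.*

*In both parts, $m,n=O\big(\beta^{-2}\Gamma^2\ln(\Gamma/(\beta\tau))\big)$.*

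**Proof:** In each part we give a distribution of instances. By averaging over the algorithm's random choices, it suffices to bound the success probability of a deterministic algorithm that makes exactly $T$ calls.

*The instances for (a).* Put
$$\delta=1/\Gamma,\qquad L=\lfloor\Gamma/(160\beta)\rfloor^2,\qquad\Lambda=\ln(\kappa/\tau),\qquad k=\lceil\Lambda+2\ln(20L)\rceil.$$
Then $\sqrt L\ge\Gamma\ge\kappa$. We treat all $T\le L\Lambda/48$.

Write $\zeta_i=(z_i,h_i)\in Z_i=\mathbb R^{4k}\times\mathbb R^{2k}$. Let $\mathcal N$ be a maximal $1$-separated subset of the unit sphere of $\mathbb R^{4k}$. Comparing volumes gives $|\mathcal N|\le3^{4k}$. Every unit vector has inner product at least $\frac12$ with some point of $\mathcal N$. So $\operatorname{conv}\mathcal N$ contains the ball of radius $\frac12$.

Draw independently $2k\times4k$ matrices $G_i$ with independent $N(0,1/k)$ entries, and vectors $g_i\sim N(0,\frac{\delta^2}{kL}I_{4k})$. The norm of a standard Gaussian $a\times a'$ matrix exceeds $\sqrt a+\sqrt{a'}+t$ with probability at most $e^{-t^2/2}$ [7, Theorem II.13]. The same probability bounds the event that a standard Gaussian vector in $\mathbb R^a$ has norm above $\sqrt a+t$. Take $t=\sqrt k$. With probability at least $1-2Le^{-k/2}\ge0.9$,
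$$1+|G_i|^2\le25\quad\text{and}\quad|g_i|\le3\delta/\sqrt L\qquad\text{for all }i.\tag{7}$$

Our distribution is obtained by conditioning on (7). The hidden generators are $e_1+\zeta$, where $\zeta$ lies in block $i$ and equals $(a,G_ia)/(10\beta)$, for $i\le L$ and $a\in\mathcal N$. The system $Ax=b$ is
$$\xi_1=1,\qquad\xi_2=\delta,\qquad z_i=g_i\quad(i\le L).$$

*Their condition number.* Let $b'=(b_1',b_2',z')$ satisfy $|b'-b|\le\delta$. Then $b_2'\ge0$, $b_1'-b_2'\ge\frac12$ and $|z'|\le4\delta$. The hidden generators produce the point $\lambda e_1+(z_i',G_iz_i')_{i\le L}$ for every $\lambda\ge20\beta\sum_i|z_i'|$. This threshold is at most $80\beta\delta\sqrt L\le\frac12$. Hence
$$x=\sqrt2\,b_2'f+(b_1'-b_2')e_1+(z_i',G_iz_i')_{i\le L}$$
lies in $C_X$ and satisfies $Ax=b'$. Its norm is at most $\frac32+20\kappa\delta\le22$. So the system is feasible, and Proposition 1(a) gives $\rho(d)\ge\delta/23$. Since $\|d\|\le1.2$, we obtain $\mathcal C(d)\le30\Gamma$.

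*What a solution reveals.* Write $x\in X_d$ as $x'+\lambda(f+v)$, where $\|v\|\le\tau$ and $x'$ is a nonnegative combination of the remaining generators. The equation $\xi_2=\delta$ forces $\lambda\le2\delta$. The blocks of $x'$ satisfy $h_i'=G_iz_i'$. By (7), therefore,
$$|h_i-G_ig_i|\le10\,\delta\,|v_i|,$$
where $v_i$ is the $i$th block of $v$. At least half of the blocks have $|v_i|\le\tau(2/L)^{1/\nu}\le2\tau/(\kappa\sqrt L)$. Thus
$$|h_i-G_ig_i|\le\frac{\eta\,\delta}{\sqrt L},\qquad\text{where }\eta=\frac{20\tau}\kappa,\tag{8}$$
for at least $L/2$ indices $i$.

*Counting oracle answers.* Give each answer a label, either "public" or the pair $(i,a)$. There are at most $(3^{4k}L+1)^T\le e^{6kT}$ label sequences. Fix one sequence $\omega$, and work under the unconditioned Gaussian law.

Replay the algorithm, answering each call as $\omega$ prescribes. If the replay produces no output, take its output to be $0$. Let $S_i$ be the span of the vectors $a$ such that $(i,a)$ occurs in $\omega$. The output of the replay is determined by $g=(g_i)$ and the restrictions $G_i|_{S_i}$.

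Given these data, the vectors $G_ig_i$ are independent Gaussians with covariances $(r_i^2/k)I_{2k}$, where $r_i=\operatorname{dist}(g_i,S_i)$. Multiplying the maximum density by the volume of the ball, we bound the conditional probability of (8) for block $i$ by
$$\frac1{k!}\Big(\frac{k\eta^2\delta^2}{2Lr_i^2}\Big)^k.$$

Suppose $\dim S_i\le k$. Then $kLr_i^2/\delta^2$ is chi-squared with $j\ge3k$ degrees of freedom. Its moment of order $-k$ is $\prod_{l=1}^k(j-2l)^{-1}\le k^{-k}$. The expectation of the last display is thus at most
$$\frac{k^k}{k!}\Big(\frac{\eta^2}2\Big)^k\le(2\eta^2)^k\le e^{-k\Lambda},$$
where we used $800\tau\le1$. The $r_i$ are independent, so these bounds multiply over blocks.

At most $T/k\le L/4$ blocks have $\dim S_i>k$. A successful run coincides with the replay of its own label sequence, and so satisfies (8) on at least $L/4$ blocks with $\dim S_i\le k$. A union bound over sequences and sets of blocks gives
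$$\Pr[\text{(7) holds and the run succeeds}]\le e^{6kT}\,2^L\,e^{-k\Lambda L/4}\le2^Le^{-k\Lambda L/8}<\frac1{20},$$
because $k\ge\Lambda>6$. Dividing by the probability of (7) proves (a).

*Part (b).* Let $\kappa=1$, $L=\lfloor\Gamma/\beta\rfloor^2$, $k=\lceil48+8\ln(L+1)\rceil$ and $Z_i=\mathbb R^k$. Draw independent uniform unit vectors $a_i\in Z_i$. The hidden generators are $e_1+\zeta$ with $\zeta\in Z_i$ and $|3\beta\zeta-a_i|\le\frac12$. Take $A=I$ and $b=e_1$.

The vector $s^*=-e_1+2\Gamma e_2+6\beta(a_i)_{i\le L}$ has norm at most $7\Gamma$ and is nonnegative on all generators. So the system is infeasible. For $(\theta,x)\in C$, the residual $r=|x-\theta e_1|$ is at least $\theta/(7\Gamma)$. Hence $\theta+|x|\le2\theta+r\le15\Gamma r$, and Proposition 1(b) gives $\mathcal C(d)\le15\Gamma$.

Every $s\in A_d$ has a negative first coordinate and is nonnegative on the hidden generators. Its blocks $\sigma_i$ therefore satisfy $\sigma_i^ta_i>|\sigma_i|/2$ for all $i$. For fixed $\sigma_i$, this event has probability at most $e^{-k/8}$, by the spherical cap bound [1, Lemma 2.2].

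Label each answer as "public" or by its block. If $T\le L/2$, the replay of a fixed label sequence is independent of at least $L/2$ of the vectors $a_i$. The success probability is thus at most
$$(L+1)^{L/2}e^{-kL/16}\le e^{-3L}<\frac1{10}.\qquad∎$$

Part (a) applies to finding any feasible point, whether reliable or not. Taking $\kappa=\Gamma$ also shows that $\ln\mathcal C(d)$ cannot be removed from (1) uniformly over all norms. Some dependence on the norm, as in Theorem 10, is therefore unavoidable.

## 7. Discussion

**Total work.** Let $T_{C_X}$ be the cost of an oracle call, and let $W\ge n+m$ bound the cost of a product. Apart from preprocessing and projections, RCLS stores a constant number of vectors. On a feasible system it performs
$$O\Big((T_{C_X}+n)\frac{\mathcal C(d)^2}{\beta^2}\ln\frac2\tau+W\,\mathcal C(d)\Big[\ln\mathcal C(d)+\ln^{3/2}\frac2{\beta\tau}\Big]\Big)$$
operations. The matrix $A$ thus no longer enters the term that is quadratic in $\mathcal C(d)$.

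**Sharpness of the reliability bounds.** The existence of reliable solutions was shown by Freund and Vera [10]. For $\kappa=1$, the orders in (6) cannot be improved. The cones of Theorem 12(a) satisfy $|\xi_3|\le2\tau\xi_2$. Every solution of those instances therefore has $\operatorname{dist}(x,\partial C_X)\le2\tau/\Gamma\le60\tau/\mathcal C(d)$, and also $\|x\|\ge1$. For the bound on the norm, the scalar system $\varepsilon x=1$, $x\ge0$, with $0<\varepsilon\le1$, has the single solution $x=\mathcal C(d)$.

**Limits of the results.** Like those of [9], our upper bounds assume exact arithmetic and an exact oracle. We have not optimized absolute constants. In particular, the certificate in Theorem 9 has reliability constant $36$, whereas [9] and Theorem 10 have $2$.

The nearly linear bound on products is proved only for Euclidean norms, and we prove no lower bound on products. Theorem 12 concerns cones known only through the oracle, in dimension about $\mathcal C(d)^2/\beta^2$ up to a logarithm. It does not exclude faster methods in smaller dimension, such as [12, 20], or methods that exploit a particular cone.
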